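# A SHORT CONVERGENCE PROOF FOR A SMOOTHING NEWTON METHOD FOR INVERSE QP PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao and Zhang applied a smoothing Newton method to the dual of an inverse quadratic programming problem. Their main theorem states that, if the active constraint matrix has full row rank, then the iterates converge from every starting point, and both the iterates and the smoothing parameters converge quadratically. We give a short, self-contained proof of this theorem that uses only ordinary derivatives. The required remainder estimate for the smoothed matrix absolute value follows from two algebraic identities. A single telescoping sum gives both the convergence of the iterates and the error bound needed for the rate. In a separate section we drop the rank assumption and show, without a rate, that the distance from the iterates to the solution set still tends to zero.

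*Mathematics subject classification:* 90C20, 90C25, 90C53.

*Key words:* Inverse optimization, Quadratic programming, Smoothing Newton method, Matrix absolute value, Quadratic convergence.

## 1. Introduction

In inverse optimization one observes a decision and looks for the smallest change in the data of a model that makes this decision optimal. Burton and Toint [1] studied the question for shortest paths. For convex quadratic programs, Zhang and Zhang [14] derived a dual problem of small dimension, and Xiao and Zhang [13] solved this dual by the smoothing Newton method of [7, 11].

The problem is as follows. Let $x^0$ satisfy $Ax^0\ge b$, and let $A_0=(a_1,\dots,a_p)^T\in\mathbb R^{p\times n}$ consist of the rows of $A$ that are active at $x^0$. Given a symmetric matrix $G^0$ and a vector $c^0$, one seeks the nearest pair $(G,c)$, with $G$ positive semidefinite, such that $x^0$ minimizes $\frac12x^TGx+c^Tx$ subject to $Ax\ge b$. Put

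$$\mathcal Bz:=\tfrac12\big(z(x^0)^T+x^0z^T\big),\qquad \bar G(z):=G^0-\mathcal Bz,$$

and let $\Pi$ be the projection onto the positive semidefinite cone. Up to a sign and an additive constant, the dual problem is

$$\min\ \psi(z):=\tfrac12\|z\|^2-(c^0)^Tz+\tfrac12\|\Pi(\bar G(z))\|^2\qquad\text{s.t.}\quad A_0z\le0. \tag{1.1}$$

Its solution $z^*$ yields the desired pair $(\Pi(\bar G(z^*)),\,c^0-z^*)$, see [13, 14].

The main result of Xiao and Zhang [13, Theorem 3.2] is that the smoothing Newton method for (1.1) converges globally and quadratically when $A_0$ has full row rank. Their proof belongs to the semismooth Newton theory of Qi and Sun [8]. It takes from Sun, Sun and Qi [11] the strong semismoothness of $(\varepsilon^2I+X^2)^{1/2}$ and a description of its B-subdifferential. It then proves nonsingularity twice, once for Jacobians and once for B-subdifferentials. The recent analysis of a related method by Liang, Sun and Toh [5] uses tools of the same kind.

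We prove the same theorem, for the same algorithm and under the same hypothesis, in three steps.

1. A direct computation bounds the linearization error of $(\varepsilon^2I+X^2)^{1/2}$. This replaces the results quoted from [11].
2. All Jacobians with positive smoothing parameter lie in one compact set of nonsingular matrices. Hence no generalized Jacobian has to be computed.
3. The length of each step is at most a constant times the decrease of the residual. Summation gives convergence and an error bound together, with no study of level sets or accumulation points.

The argument also completes the global part of the analysis. The proof of [13, Theorem 3.1] does not rule out step sizes that decay too fast or iterates that are unbounded.

Several ingredients come from earlier work. Lemma 2.1 below is known, and Lemma 2.2 is an explicit form of the strong semismoothness estimate of [11]. Squaring to obtain a Lyapunov equation, with separate treatment of the zero eigenvalues, goes back to [9, 11]. Our shortcut is to handle the small eigenvalues by homogeneity and a residual bound in the spirit of Davis and Kahan [2]. Sun and Sun [10] reduced Fischer-Burmeister functions to symmetric matrix functions, and we use a $2\times2$ version of this idea. The sign argument in Proposition 3.1 appears in [13], while Proposition 3.2 and the final unit-step argument follow [7]. Bounding the length of a damped Newton path by the residual is classical for smooth equations, see Polyak and Tremba [6].

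We write $\mathbb S^N$ for the space of symmetric $N\times N$ matrices with the Frobenius inner product and norm. Vectors carry the Euclidean norm and Jacobians, denoted by $\mathcal J$, carry the operator norm. We put $|X|:=(X^2)^{1/2}$, so that $\Pi(X)=(X+|X|)/2$. The adjoint of $\mathcal B$ is $\mathcal B^*$.

Section 2 contains the matrix estimates. Section 3 states the method and proves the main theorem. Section 4, which the main theorem does not use, treats matrices $A_0$ of arbitrary rank.

## 2. Preliminary

For $\varepsilon\in\mathbb R$ and $X\in\mathbb S^N$ let

$$\Phi(\varepsilon,X):=(\varepsilon^2I+X^2)^{1/2}.$$

The square root is continuous on positive semidefinite matrices and smooth on positive definite ones. Thus $\Phi$ is continuous, and it is smooth where $\varepsilon>0$.

In this section we fix $\varepsilon>0$ and $X$, and write $S:=\Phi(\varepsilon,X)$ and $\Phi':=\mathcal J\Phi(\varepsilon,X)$. Let $u_1,\dots,u_N$ be an orthonormal basis with $Xu_i=\mu_iu_i$. Then $Su_i=s_iu_i$, where $s_i:=(\varepsilon^2+\mu_i^2)^{1/2}$. Matrix entries refer to this basis, that is, $H_{ij}:=u_i^THu_j$.

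**Lemma 2.1.** *For all $(\tau,H)\in\mathbb R\times\mathbb S^N$,*

$$\|\Phi'(\tau,H)\|\le\|H\|+\sqrt N|\tau|,\qquad\text{and}\qquad \Phi'(\varepsilon,X)=S. \tag{2.1}$$

*Proof.* Differentiating $S^2=\varepsilon^2I+X^2$ shows that $K:=\Phi'(\tau,H)$ satisfies

$$SK+KS=XH+HX+2\varepsilon\tau I. \tag{2.2}$$

In entries,

$$K_{ij}=\omega_{ij}H_{ij}+\frac{\varepsilon\tau}{s_i}I_{ij},\qquad \omega_{ij}:=\frac{\mu_i+\mu_j}{s_i+s_j}\in[-1,1]. \tag{2.3}$$

Since $\varepsilon\le s_i$, this gives the inequality. Taking $(\tau,H)=(\varepsilon,X)$ gives the identity. □

**Lemma 2.2.** *Let $Y\in\mathbb S^N$, and let $\gamma>0$ be such that every nonzero eigenvalue of $Y$ has modulus at least $\gamma$. Put $H:=X-Y$ and $d:=\|H\|+\sqrt N\varepsilon$. Then*

$$R:=S-|Y|-\Phi'(\varepsilon,H)\qquad\text{satisfies}\qquad\|R\|\le 8Nd^2/\gamma .$$

*Proof.* We show that $|R_{ij}|\le8d^2/\gamma$ for all $i,j$.

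*Case 1: $s_i+s_j\ge\gamma/2$.* Let $D:=S-|Y|$. Integrating the bound (2.1) along the segment from $(0,Y)$ to $(\varepsilon,X)$ gives $\|D\|\le d$. Expanding $(S-D)^2=Y^2=(X-H)^2$ gives

$$SD+DS=XH+HX+\varepsilon^2I+D^2-H^2 .$$

Subtract (2.2) with $\tau=\varepsilon$ to obtain

$$SR+RS=D^2-H^2-\varepsilon^2I.$$

Hence $(s_i+s_j)|R_{ij}|\le2d^2$, and so $|R_{ij}|\le4d^2/\gamma$.

*Case 2: $s_i+s_j<\gamma/2$.* The identity in (2.1) gives $R=\Phi'(0,Y)-|Y|$. By (2.3),

$$R_{ij}=u_i^T(\omega_{ij}Y-|Y|)u_j.$$

Here $|\mu_i|,|\mu_j|<\gamma/2$, so each nonzero eigenvalue $\nu$ of $Y$ is at distance at least $|\nu|/2$ from both $\mu_i$ and $\mu_j$. Therefore every eigenvalue $\nu$ of $Y$, zero or not, satisfies

$$\big|\omega_{ij}\nu-|\nu|\big|\le2|\nu|\le\frac8\gamma|\nu-\mu_i|\,|\nu-\mu_j|.$$

Expand $u_i$ and $u_j$ in an orthonormal eigenbasis of $Y$ and apply the Cauchy-Schwarz inequality:

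$$|R_{ij}|\le\frac8\gamma\|(Y-\mu_iI)u_i\|\,\|(Y-\mu_jI)u_j\|=\frac8\gamma\|Hu_i\|\,\|Hu_j\|\le\frac{8d^2}\gamma.\qquad\square$$

## 3. Smoothing Newton Method

The function $\frac12\|\Pi(X)\|^2$ is half the squared distance from $X$ to the negative semidefinite cone, so it is convex with gradient $\Pi(X)$. Thus $\psi$ is strongly convex,

$$\nabla\psi(z)=z-c^0-\mathcal B^*\Pi(\bar G(z)),$$

and (1.1) has a unique solution $z^*$. For $Z=(\varepsilon,z,\lambda)\in\mathbb R\times\mathbb R^n\times\mathbb R^p$ define, as in [13],

$$E(Z):=\begin{bmatrix}\varepsilon\\ z-c^0-\frac12\mathcal B^*\big[\bar G(z)+\Phi(\varepsilon,\bar G(z))\big]+A_0^T\lambda\\ \big(\rho_i-\lambda_i+a_i^Tz\big)_{i=1}^p\end{bmatrix},\qquad \rho_i:=\sqrt{\lambda_i^2+(a_i^Tz)^2+4\varepsilon^2}.$$

The Fischer-Burmeister function $\sqrt{x^2+y^2}-x-y$, see [3], vanishes exactly when $x,y\ge0$ and $xy=0$. Hence $E(Z)=0$ means that $\varepsilon=0$ and that the Karush-Kuhn-Tucker conditions

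$$\nabla\psi(z)+A_0^T\lambda=0,\qquad\lambda\ge0,\qquad A_0z\le0,\qquad\lambda^TA_0z=0 \tag{3.1}$$

hold. These force $z=z^*$. If $A_0$ has full row rank, they also determine $\lambda$, so $E$ has at most one zero.

Section 2 covers all the nonlinear terms of $E$, because

$$\Phi(\varepsilon,X_i)=\frac{\rho_i}2I\qquad\text{for}\qquad X_i:=\frac12\begin{bmatrix}\lambda_i&a_i^Tz\\a_i^Tz&-\lambda_i\end{bmatrix},\quad i=1,\dots,p.$$

With $X_0:=\bar G(z)$, the vector $E(Z)$ is an affine function of $Z$ and $\Phi(\varepsilon,X_0),\dots,\Phi(\varepsilon,X_p)$, and each $X_i$ is affine in $Z$. By Lemma 2.1 there is a constant $L$ such that $\|\mathcal JE(Z)\|\le L$ whenever $\varepsilon>0$. In particular, $E$ is $L$-Lipschitz on the half-space $\varepsilon\ge0$. By Lemma 2.2, for each fixed $Z^*$ whose first component is zero,

$$\|E(Z)-E(Z^*)-\mathcal JE(Z)(Z-Z^*)\|=O(\|Z-Z^*\|^2)\qquad(\varepsilon>0). \tag{3.2}$$

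Choose $\bar\varepsilon>0$ and $\eta\in(0,1)$ with $\eta\bar\varepsilon<1$, and set

$$\bar Z:=(\bar\varepsilon,0,0),\qquad\phi(Z):=\|E(Z)\|^2,\qquad\theta(Z):=\eta\min\{1,\phi(Z)\}.$$

The following is Algorithm 3.1 of [13].

**Algorithm 3.1.**

**Step 1** Choose $\delta\in(0,1)$ and $\sigma\in(0,1/2)$, and put $\kappa:=\sigma(1-\eta\bar\varepsilon)$. Take $Z^0=(\bar\varepsilon,z^0,\lambda^0)$ with any $z^0,\lambda^0$, and set $k:=0$.

**Step 2** Stop if $E(Z^k)=0$. Otherwise put $\theta_k:=\theta(Z^k)$.

**Step 3** Find $\Delta Z^k$ from

$$E(Z^k)+\mathcal JE(Z^k)\Delta Z^k=\theta_k\bar Z. \tag{3.3}$$

**Step 4** Let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with

$$\phi(Z^k+t\Delta Z^k)\le(1-2\kappa t)\phi(Z^k). \tag{3.4}$$

**Step 5** Set $Z^{k+1}:=Z^k+t_k\Delta Z^k$, increase $k$ by one, and return to Step 2.

We write $Z^k=(\varepsilon^k,z^k,\lambda^k)$ and $r_k:=\|E(Z^k)\|$. The next two propositions concern Step 3 and Step 4, respectively.

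**Proposition 3.1.** *The Jacobian $\mathcal JE(Z)$ is nonsingular whenever $\varepsilon>0$. If $A_0$ has full row rank, then $\|\mathcal JE(Z)^{-1}\|$ is bounded on the whole half-space $\varepsilon>0$.*

*Proof.* The Jacobian has the form

$$U=\begin{bmatrix}1&0&0\\ *&M&A_0^T\\ *&\operatorname{diag}(\alpha)A_0&-\operatorname{diag}(\beta)\end{bmatrix}, \tag{3.5}$$

where $\alpha_i=1+a_i^Tz/\rho_i>0$, $\beta_i=1-\lambda_i/\rho_i>0$ and

$$Mv=v+\tfrac12\mathcal B^*\big[\mathcal Bv+\mathcal J\Phi(\varepsilon,\bar G(z))(0,\mathcal Bv)\big].$$

By (2.1), the last term in the bracket has norm at most $\|\mathcal Bv\|$. Also $|a_i^Tz-\lambda_i|\le\sqrt2\rho_i$. Therefore

$$\|U\|\le L,\qquad v^TMv\ge\|v\|^2\ \text{ for all }v,\qquad\alpha_i,\beta_i\in[0,2],\qquad\alpha_i+\beta_i\ge2-\sqrt2. \tag{3.6}$$

Let $\mathcal U$ be the set of all matrices of the form (3.5) subject only to (3.6). This set is compact.

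Suppose that $U\in\mathcal U$ and $U(\tau,v,w)=0$. Then $\tau=0$ and $\alpha_ia_i^Tv=\beta_iw_i$. Since $\alpha_i$ and $\beta_i$ are nonnegative and not both zero, $w_ia_i^Tv\ge0$. The middle row gives

$$0=v^TMv+w^TA_0v\ge\|v\|^2 .$$

So $v=0$, and consequently $\beta_iw_i=0$ for all $i$ and $A_0^Tw=0$. If $U$ is a Jacobian, then all $\beta_i>0$, so $w=0$. If $A_0$ has full row rank, then $w=0$ for every $U\in\mathcal U$, and the continuous function $\|U^{-1}\|$ is bounded on the compact set $\mathcal U$. □

**Proposition 3.2.** *Algorithm 3.1 generates an infinite sequence, and*

$$0<\theta_k\bar\varepsilon\le\varepsilon^k\le\bar\varepsilon,\qquad\kappa t_kr_k\le r_k-r_{k+1}. \tag{3.7}$$

*If this sequence converges, its limit is a zero of $E$.*

*Proof.* For $\varepsilon>0$ put $\Delta(Z):=\mathcal JE(Z)^{-1}(\theta(Z)\bar Z-E(Z))$. This is a continuous function of $Z$. Since $\min\{1,r^2\}\le r$ for $r\ge0$,

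$$\|\theta(Z)\bar Z\|\le\eta\bar\varepsilon\|E(Z)\|. \tag{3.8}$$

As $\phi(Z)\ge\varepsilon^2>0$, the derivative of $\phi$ along $\Delta(Z)$ is

$$2E(Z)^T(\theta(Z)\bar Z-E(Z))\le-2(1-\eta\bar\varepsilon)\phi(Z)<-2\kappa\phi(Z).$$

Thus

$$\phi(Z+t\Delta(Z))<(1-2\kappa t)\phi(Z)\qquad\text{for all small }t>0. \tag{3.9}$$

The first part of (3.7) holds for $k=0$. If it holds for $k$, then $t_k$ exists by (3.9), and taking square roots in (3.4) gives $r_{k+1}\le(1-\kappa t_k)r_k$. The first row of (3.3) gives

$$\varepsilon^{k+1}=(1-t_k)\varepsilon^k+t_k\theta_k\bar\varepsilon\in[\theta_k\bar\varepsilon,\bar\varepsilon]. \tag{3.10}$$

Hence $0<\theta_{k+1}\le\theta_k$, and (3.7) follows by induction.

Suppose that $Z^k\to Z^*$ and $E(Z^*)\ne0$. By (3.7), the first component of $Z^*$ is at least $\theta(Z^*)\bar\varepsilon>0$. So (3.9) holds at $Z^*$ for some $t=\delta^l$. By continuity it holds with the same $t$ at $Z^k$ for all large $k$. For these $k$ we have $t_k\ge\delta^l$ and $r_{k+1}\le(1-\kappa\delta^l)r_k$. Then $r_k\to0$, a contradiction. □

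We can now prove the main theorem, which is [13, Theorem 3.2].

**Theorem 3.1.** *Let $A_0$ have full row rank. Then $E$ has a unique zero $Z^*$. For every choice of $(z^0,\lambda^0)$, the sequence generated by Algorithm 3.1 converges to $Z^*$, and*

$$\|Z^{k+1}-Z^*\|=O(\|Z^k-Z^*\|^2),\qquad\varepsilon^{k+1}=O((\varepsilon^k)^2).$$

*Proof.* By Proposition 3.1 and (3.8), there is a constant $C$ with $\|\Delta Z^k\|\le Cr_k$ for all $k$. By (3.7),

$$\|Z^{k+1}-Z^k\|\le Ct_kr_k\le\frac C\kappa(r_k-r_{k+1}).$$

The right side telescopes, so $Z^k$ converges to a point $Z^*$. This point is a zero of $E$ by Proposition 3.2, and we have seen that there is no other. Summing from $k$ onwards, and using the Lipschitz continuity of $E$, we get

$$\frac\kappa C\|Z^k-Z^*\|\le r_k\le L\|Z^k-Z^*\|. \tag{3.11}$$

Next, rewrite (3.3) as

$$\mathcal JE(Z^k)(Z^k+\Delta Z^k-Z^*)=\theta_k\bar Z-\big[E(Z^k)-E(Z^*)-\mathcal JE(Z^k)(Z^k-Z^*)\big].$$

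The right side is $O(r_k^2)$, by $\theta_k\le r_k^2$, (3.2) and (3.11). Proposition 3.1 gives

$$\|Z^k+\Delta Z^k-Z^*\|=O(r_k^2). \tag{3.12}$$

The first component of $Z^k+\Delta Z^k$ is $\theta_k\bar\varepsilon>0$, so the Lipschitz bound yields $\phi(Z^k+\Delta Z^k)=O(r_k^4)$. Since $\phi(Z^k)=r_k^2\to0$ and $2\kappa<1$, the test (3.4) accepts $t=1$ for all large $k$. Now (3.11) and (3.12) give the first rate, and also $r_{k+1}=O(r_k^2)$.

Finally, (3.10) shows that $\varepsilon^{k+1}=\eta\bar\varepsilon r_k^2$ for all large $k$. Therefore $\varepsilon^{k+1}=O(r_{k-1}^4)=O((\varepsilon^k)^2)$. □

## 4. Linearly Dependent Constraints

The global convergence statement [13, Theorem 3.1] carries no rank assumption, but it presupposes that $E$ has only one zero. This can fail. For $n=1$, $x^0=0$, $c^0=1$ and $A_0=(1,1)^T$, every point $(0,0,\lambda)$ with $\lambda\ge0$ and $\lambda_1+\lambda_2=1$ is a zero. For completeness we prove a version that holds for every $A_0$ and gives that statement whenever the zero is unique.

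We use Hoffman's bound [4]: for a solvable finite system of linear equations and inequalities, the distance from any point to the solution set is at most a fixed multiple of the largest violation at that point.

**Theorem 4.1.** *For every $A_0$, the sequence generated by Algorithm 3.1 satisfies $E(Z^k)\to0$, $z^k\to z^*$ and $\operatorname{dist}(Z^k,E^{-1}(0))\to0$. In particular, if $E$ has only one zero, then $Z^k$ converges to it.*

*Proof.* We first bound the full step. Write $(\varepsilon,z,\lambda)$ for $Z^k$ and $(\varepsilon^+,z^+,\lambda^+)$ for $Z^k+\Delta Z^k$, so that $0<\varepsilon^+\le\bar\varepsilon$. By the identity in (2.1), and in the notation of (3.5), the equations (3.3) give

$$Mz^++A_0^T\lambda^+=h,\qquad\beta_i\lambda_i^+-\alpha_ia_i^Tz^+=4\varepsilon\varepsilon^+/\rho_i. \tag{4.1}$$

Here $h:=c^0+\frac12\mathcal B^*[G^0+\mathcal J\Phi(\varepsilon,\bar G(z))(\varepsilon^+,G^0)]$ is bounded independently of $k$, by (2.1). We have $\alpha_i\le2$ and

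$$2\alpha_i\beta_i\rho_i^2=(\rho_i-\lambda_i+a_i^Tz)^2+4\varepsilon^2\ge4\varepsilon^2 .$$

Squaring the second equation of (4.1) and dividing by $2\alpha_i\beta_i$ therefore gives

$$\lambda_i^+a_i^Tz^+\ge\frac{\beta_i}{2\alpha_i}(\lambda_i^+)^2-4\bar\varepsilon^2\ge\Big(\frac{\varepsilon\lambda_i^+}{2\rho_i}\Big)^2-4\bar\varepsilon^2 .$$

Taking the inner product of the first equation with $z^+$, we obtain

$$\|z^+\|^2+\sum_{i=1}^p\Big(\frac{\varepsilon\lambda_i^+}{2\rho_i}\Big)^2\le h^Tz^++4p\bar\varepsilon^2 .$$

So, for a constant $C_1$ independent of $k$,

$$\|z^+\|\le C_1,\qquad|\lambda_i^+|\le C_1\rho_i/\varepsilon. \tag{4.2}$$

Since $z^{k+1}$ is a convex combination of $z^k$ and $z^+$, the sequence $\{z^k\}$ is bounded.

Suppose that the decreasing sequence $\{r_k\}$ has a positive limit. Then (3.7) gives $\sum t_k<\infty$ and $\inf\varepsilon^k>0$. By (4.2), $\|\Delta Z^k\|\le C_2(1+\|Z^k\|)$ for some constant $C_2$, and so

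$$1+\|Z^{k+1}\|\le(1+C_2t_k)(1+\|Z^k\|).$$

Thus $\{Z^k\}$ is bounded and $\sum t_k\|\Delta Z^k\|<\infty$. The sequence converges, and Proposition 3.2 gives a contradiction. Hence $E(Z^k)\to0$, and in particular $\varepsilon^k\to0$.

To identify the limit we use the inequality

$$|\min\{x,y\}|\le2\big|\sqrt{x^2+y^2}-x-y\big|,$$

a weak form of one in [12]. Indeed, for $x\le y$ the last modulus is at least $|x|$ if $x\le0$, and equals $2xy/(x+y+\sqrt{x^2+y^2})\ge x/2$ if $x>0$. It follows that $\min\{\lambda_i^k,-a_i^Tz^k\}\to0$ for each $i$.

Let $z^k\to\hat z$ along a subsequence. Then $A_0\hat z\le0$, and along this subsequence $\lambda^k$ satisfies the linear system

$$A_0^T\lambda=-\nabla\psi(\hat z),\qquad\lambda\ge0,\qquad\lambda_i=0\ \text{ whenever }a_i^T\hat z<0 \tag{4.3}$$

up to errors that tend to zero. The cone generated by $\{a_i:a_i^T\hat z=0\}$ is closed, so (4.3) is solvable. By (3.1), $\hat z=z^*$. Consequently the whole sequence $z^k$ tends to $z^*$. Hoffman's bound, applied to (4.3) with $\hat z=z^*$, now gives $\operatorname{dist}(Z^k,E^{-1}(0))\to0$. □

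Theorem 4.1 asserts no rate, and it does not assert that $\lambda^k$ converges when the multiplier is not unique.

## References

[1] D. Burton, Ph.L. Toint, On an instance of the inverse shortest paths problem, *Math. Program.*, **53** (1992), 45-61.

[2] C. Davis, W.M. Kahan, The rotation of eigenvectors by a perturbation. III, *SIAM J. Numer. Anal.*, **7** (1970), 1-46.

[3] A. Fischer, A special Newton-type optimization method, *Optimization*, **24** (1992), 269-284.

[4] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263-265.

[5] L. Liang, D. Sun, K.-C. Toh, A squared smoothing Newton method for semidefinite programming, arXiv:2303.05825.

[6] B. Polyak, A. Tremba, Solving underdetermined nonlinear equations by Newton-like method, arXiv:1703.07810.

[7] L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.*, **87** (2000), 1-35.

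[8] L. Qi, J. Sun, A nonsmooth version of Newton's method, *Math. Program.*, **58** (1993), 353-367.

[9] D. Sun, J. Sun, Semismooth matrix-valued functions, *Math. Oper. Res.*, **27** (2002), 150-169.

[10] D. Sun, J. Sun, Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions, *Math. Program.*, **103** (2005), 575-581.

[11] J. Sun, D. Sun, L. Qi, A squared smoothing Newton method for nonsmooth matrix equations and its applications in semidefinite optimization problems, *SIAM J. Optim.*, **14** (2004), 783-806.

[12] P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, *J. Optim. Theory Appl.*, **89** (1996), 17-37.

[13] X. Xiao, L. Zhang, Solving a class of inverse QP problems by a smoothing Newton method, *J. Comput. Math.*, **27** (2009), 787-801.

[14] J. Zhang, L. Zhang, An augmented Lagrangian method for a class of inverse quadratic programming problems, *Appl. Math. Optim.*, **61** (2010), 57-83.
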